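\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}

\title{Estimation of the Cox regression parameter\\ from a few marginal survival curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $K$ populations follow a Cox model with $p$ bounded predictors, a bounded parameter and a common unknown baseline hazard, where $2\le K\le p$. For each population we have only the distribution of the predictors and a marginal survival curve, based on $n$ subjects and a finite follow-up. For finitely supported predictors of full affine rank, two distinct populations identify almost every parameter up to the symmetries of the design, whatever $p$ is. For every fixed identifiable design, a minimum distance estimator attains the minimax rate, which has the form $(n^{-1/2}+\eps)^{1/M}$ under $\eps$-contamination. The smallest possible exponent is $M=2\lfloor (p+1)/K\rfloor+1$. On an open dense set of designs, $M$ lies between $2\lceil p/(K-1)\rceil-1$ and $\lceil 2p/(K-1)\rceil$. When $n$ exceeds a fixed power of $p$, the least number of curves for which some design permits uniformly accurate estimation is of order $1+p\log p/\log n$.
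\end{abstract}

\section{Introduction}

In exponential regression, a subject with predictor $x\in\R^p$ has the constant hazard $e^{x'\beta_0}$. \citet{Kim} estimates $\beta_0$ by the minimum distance (MD) method, with the distance function
\begin{equation}\label{eq:kim}
\sum_{j=1}^p\int\Big[\sum_i d_{ij}\big\{\mathrm I(Y_i\le y)-F_i(y;\beta)\big\}\Big]^2dH(y).
\end{equation}
Here $F_i$ is the modeled distribution function of $Y_i$, the $d_{ij}$ are weights, and $H$ is an integrating measure. He names the removal of the constant hazard as the next task.

The survival times enter (\ref{eq:kim}) only through the $p$ curves $\sum_i d_{ij}\mathrm I(Y_i\le y)$. When the weights indicate groups, these curves amount to the marginal survival curves of the groups, and one need not know which subject died when. Data of this kind are common. Trials and registries publish curves for a few arms or regions, while the distribution of risk factors comes from a separate table or survey.

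The distance (\ref{eq:kim}) uses as many curves as there are coefficients. We ask how many are needed when the baseline hazard is unknown. One curve is useless, because the baseline can absorb any parameter. Comparing the levels of $K$ curves gives $K-1$ equations, which suggests that $K>p$ is necessary. However, the curves also differ in shape, since subjects at high risk die first. We determine what the shapes reveal when $2\le K\le p$. Throughout, the predictors and the parameter are bounded, the follow-up is finite, and the populations share one baseline. We call the $K$ distributions of the predictors the \emph{design}.

\begin{enumerate}
\item For finitely supported predictors of full affine rank, two distinct populations identify almost every parameter, up to the affine symmetries of the design (Theorem \ref{thm:id}).

\item For every fixed identifiable design, an MD estimator of the type (\ref{eq:kim}) is minimax up to a constant that depends on the design. With $n$ subjects per curve and a fraction $\eps$ of outliers, the rate is $(n^{-1/2}+\eps)^{1/M}$ for a rational number $M$ (Theorem \ref{thm:minimax}).

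\item The minimum of $M$ over all designs is exactly $2\lfloor(p+1)/K\rfloor+1$. This is also the minimum for a known baseline and $p+2$ predictors, so the entire unknown baseline costs two coefficients. Typical designs can be much worse: on an open dense set, $M$ is about $2p/(K-1)$, although the rate is $n^{-1/2}$ at each nonzero parameter (Theorem \ref{thm:exp} and Remark \ref{rem:known}).

\item When $p$ may grow and $n$ exceeds a fixed power of $p$, the number of curves that the best design needs is of order $1+p\log p/\log n$ (Theorem \ref{thm:high}).
\end{enumerate}

\section{Minimum distance estimation}

\subsection{Literature review}

Distances built from weighted empirical processes are developed in \citet{Koul}. The use of a modulus of continuity to study robustness and minimax rates is due to \citet{DL88,DL91}. Our estimator fits a plot of one distribution function against another, as \citet{HT} do for ROC curves.

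Inference on individual risks from aggregate outcomes is a long-standing problem in epidemiology. \citet{PS} combine the disease rates of many populations with surveys of their predictors. \citet{Ph} integrate a survival likelihood over the predictors in order to combine published curves with individual data. The closest identification result is that of \citet{ER} for the mixed proportional hazards model. There the unobserved relative risk has the same law in all populations up to scale, whereas here the laws are unrelated.

Unlinked regression is also close. \citet{BDD} and \citet{AB} use Cram\'er--von Mises distances for monotone and for linear regression. They have one population, and the scale of the response is known. In the Cox model the response undergoes an unknown monotone transformation, so that one population gives no information. \citet{Sl} treat the Cox model when only some of the links are wrong. We know of no earlier determination of the minimax rates, or of the number of curves needed, for the present problem.

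Rates governed by the number of matching moments are familiar from finite mixtures \citep{HK,WY}. The Noetherian argument in Lemma \ref{lem:norm} is of the kind used by \citet{FY} and, in statistics, by \citet{BS}. Lemma \ref{lem:pert} adapts the random perturbation proof of Whitney's embedding theorem \citep{SYC}.

\subsection{The distance function}

Put $k=K-1$ and number the populations $0,\dots,k$. The predictor $X$ has law $P_j$ in population $j$. Let $\BB$ be the closed unit ball of $\R^p$. Fix $R\ge1$, $t_0>0$ and $A\ge e^{3R}t_0$, and assume the following.
\begin{itemize}
\item[\textbf{(a.1)}] Each $P_j$ is supported in $\BB$, and $\beta_0\in\Theta:=R\,\BB$.
\item[\textbf{(a.2)}] In every population, $\mathbb P(Y>y\mid X=x)=\exp\{-\Lambda(y)e^{x'\beta_0}\}$ for $0\le y\le\tau$. The unknown $\Lambda$ is continuous and nondecreasing, with $\Lambda(0)=0$ and $e^Rt_0\le\Lambda(\tau)\le A$.
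\item[\textbf{(a.3)}] From each population we observe $n$ survival times, censored at $\tau$, without their predictors. The observations are independent. With probability $\eps\in[0,1/2]$, an observation is drawn instead from an arbitrary law, which may depend on the population.
\end{itemize}
Constants $c,C$ depend only on $R,t_0,A$. Constants $c_P,C_P$ may also depend on the design, and hence on $p$ and $K$. All are positive and may change from line to line.

We first eliminate the baseline. For $s,t\in\R$ and $\beta\in\R^p$, define $L_j$, $\ell$ and $\phi_j$ by
\[
L_j(s,\beta)=\int\exp(-se^{x'\beta})\,dP_j(x),\qquad
L_0(\ell(t,\beta),\beta)=e^{-t},\qquad
\phi_j(t,\beta)=L_j(\ell(t,\beta),\beta).
\]
These functions are real analytic. The survival curve of population $j$ is $S_j(y)=L_j(\Lambda(y),\beta_0)$, and therefore
\begin{equation}\label{eq:pp}
S_j(y)=\phi_j(-\log S_0(y),\beta_0).
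\end{equation}
For $\beta\in\Theta$ we have $-\partial_s\log L_j\in[e^{-R},e^R]$, which gives
\begin{equation}\label{eq:slopes}
\partial_t\ell\in[e^{-R},e^R],\qquad -\partial_t\log\phi_j\in[e^{-2R},e^{2R}].
\end{equation}
Define
\[
d(\beta,\gamma)^2=\sum_{j=1}^k\int_0^{t_0}\{\phi_j(t,\beta)-\phi_j(t,\gamma)\}^2dt .
\]
By (\ref{eq:pp}) and analyticity, $d(\beta,\gamma)=0$ exactly when $\beta$ and $\gamma$, with suitable nonzero baselines, produce the same $K$ curves.

Let $\wh S_j$ be the empirical survival curve, and let $\wh y(t)=\tau\wedge\inf\{y\in[0,\tau]:\wh S_0(y)\le e^{-t}\}$. Let $\wh P_j$ be either $P_j$ itself or the empirical law of $n$ independent draws from $P_j$. Compute $\wh L_j,\wh\ell,\wh\phi_j$ from the $\wh P_j$. The MD estimator $\wh\beta$ is any measurable minimizer over $\Theta$ of
\begin{equation}\label{eq:dist}
\mathcal L(\beta)=\sum_{j=1}^k\int_0^{t_0}\big\{\wh S_j(\wh y(t))-\wh\phi_j(t,\beta)\big\}^2dt .
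\end{equation}
This is (\ref{eq:kim}) with normalized group indicators as weights, with the baseline fitted to population $0$, and with time measured by the cumulative hazard of that population.

\begin{lem}\label{lem:upper}
Under \textbf{\upshape(a.1)}--\textbf{\upshape(a.3)}, $\E\,d(\wh\beta,\beta_0)\le C\sqrt K\,(K\sqrt{p/n}+\eps)$.
\end{lem}

\begin{proof}
Let
\[
\Delta=\max_j\sup_{y\le\tau}|\wh S_j-S_j|+\max_j\sup_{s\ge0,\,\beta\in\Theta}|\wh L_j-L_j|.
\]
The function $S_0$ is continuous and $S_0(\tau)\le e^{-t_0}$. Hence $|S_0(\wh y(t))-e^{-t}|\le\Delta$ for $0\le t\le t_0$. Since $S_0\ge c$ on $[0,\tau]$, (\ref{eq:pp}) and (\ref{eq:slopes}) give $|\wh S_j(\wh y(t))-\phi_j(t,\beta_0)|\le C\Delta$.

Next, $|L_0(\wh\ell,\beta)-L_0(\ell,\beta)|\le\Delta$, and both $\ell$ and $\wh\ell$ lie in $[0,e^Rt_0]$. Thus $|\wh\ell-\ell|\le C\Delta$ and $|\wh\phi_j-\phi_j|\le C\Delta$. It follows that $|\mathcal L(\beta)^{1/2}-d(\beta,\beta_0)|\le C\sqrt K\Delta$ on $\Theta$, and so
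\begin{equation}\label{eq:det}
d(\wh\beta,\beta_0)\le C\sqrt K\,\Delta .
\end{equation}
The integrands of $L_j$ take values in $[0,1]$, and their nontrivial upper level sets are half-spaces. The Vapnik--Chervonenkis bounds for half-lines and half-spaces give $\E\Delta\le CK\sqrt{p/n}+\eps$.
\end{proof}

\begin{rem}
Inequality (\ref{eq:det}) is deterministic. It applies equally to Kaplan--Meier curves, and to predictors that come from the same subjects with the links removed.
\end{rem}

\subsection{Identification of $\beta$ from two curves}

We use the theorem of \citet{Ax}: if $y_1,\dots,y_N\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then the field $\mathbb C(y_1,\dots,y_N,e^{y_1},\dots,e^{y_N})$ has transcendence degree at least $N+1$ over $\mathbb C$.

\begin{thm}\label{thm:id}
Suppose that $P_0,\dots,P_k$ are not all equal, and that the union $\mathcal S$ of their supports is finite and affinely spans $\R^p$. Let $\mathcal G$ be the finite group of matrices $U$ for which some map $x\mapsto Ux+u$ preserves every $P_j$. Then, for Lebesgue almost every $\beta_0\in\R^p$,
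\[
\{\gamma\in\R^p:d(\gamma,\beta_0)=0\}=\{U'\beta_0:U\in\mathcal G\}.
\]
If $\mathcal G$ is trivial and \textbf{\upshape(a.1)}--\textbf{\upshape(a.3)} hold, then $\E\|\wh\beta-\beta_0\|=O(n^{-1/2}+\eps)$ for almost every $\beta_0\in\Theta$.
\end{thm}

\begin{proof}
If $\gamma=U'\beta_0$, then $X'\gamma+u'\beta_0$ has the law of $X'\beta_0$ in every population. The baseline absorbs the constant, so $d(\gamma,\beta_0)=0$.

For the converse we discard two null sets of $\beta_0$. First, a nontrivial rational combination of the functions $\beta\mapsto e^{x'\beta}$, $x\in\mathcal S$, is analytic and not identically zero. We may therefore assume that the numbers $\lambda_x=e^{x'\beta_0}$ are linearly independent over $\mathbb Q$. Second, let $\sigma$ be a permutation of $\mathcal S$ that is not affine. The $\beta$ for which $x\mapsto\sigma(x)'\beta$ is affine on $\mathcal S$ form a proper subspace. We assume that $\beta_0$ lies in none of these subspaces.

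Let $d(\gamma,\beta_0)=0$. Regard $s=\ell(t,\beta_0)$ and $\tilde s=\ell(t,\gamma)$ as power series in $t$. Let $\mu_1,\dots,\mu_m$ be a basis of the additive group generated by the $e^{x'\gamma}$, $x\in\mathcal S$. Put $w_x=e^{-\lambda_xs}$ and $z_i=e^{-\mu_i\tilde s}$. For each $j$,
\[
\sum_{x\in\mathcal S}P_j\{x\}\,w_x=L_j(\tilde s,\gamma)\in\mathbb C(z_1,\dots,z_m).
\]
Two distinct probability vectors are linearly independent. Hence two of the $w_x$ belong to the field generated by the other $w_x$ and the $z_i$. The field $\mathbb C(s,\tilde s,w,z)$ therefore has transcendence degree at most $|\mathcal S|+m$. If $s$ and $\tilde s$ were not proportional, the $|\mathcal S|+m$ series $-\lambda_xs$ and $-\mu_i\tilde s$ would be independent over $\mathbb Q$, contrary to Ax's theorem. Thus $\tilde s=e^bs$ for some $b\in\R$.

By uniqueness of Laplace transforms, $X'\gamma+b$ has the law of $X'\beta_0$ in every population. The values $x'\beta_0$ are distinct, so there is a permutation $\sigma$ of $\mathcal S$ that preserves every $P_j$ and satisfies $x'\gamma+b=\sigma(x)'\beta_0$. By the choice of $\beta_0$, $\sigma(x)=Ux+u$. Hence $\gamma=U'\beta_0$.

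Finally, consider the analytic matrix $\Gamma(\beta)=\sum_j\int_0^{t_0}\nabla_\beta\phi_j\,\nabla_\beta\phi_j'\,dt$. Suppose that it is singular everywhere. On some open set where its rank is maximal, its kernel contains a smooth nonvanishing vector field. All the $\phi_j$ are constant along the integral curves of this field, which contradicts the first assertion. So $\Gamma(\beta_0)$ is nonsingular for almost every $\beta_0$. If $\mathcal G$ is trivial, Taylor expansion and compactness show that $d(\beta,\beta_0)/\|\beta-\beta_0\|$ is bounded away from zero on $\Theta\setminus\{\beta_0\}$. Lemma \ref{lem:upper} completes the proof.
\end{proof}

\begin{rem}
The population indicator may be one of the predictors. Consider a randomized trial with independent binary risk factors whose prevalences are $\pi_1,\dots,\pi_m\in(0,1)$. Suppose that the $2m$ numbers $\pi_i,1-\pi_i$ are distinct. An affine symmetry of a cube permutes and reflects coordinates, so $\mathcal G$ is trivial. For almost every parameter, the survival curves of the two arms then determine the treatment effect and all $m$ other hazard ratios.
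\end{rem}

\subsection{Optimality and robustness of the MD estimator}

From now on the design is arbitrary. The distance $d$ is weak, and it uses only an initial part of the follow-up. The next lemma shows that it loses no more than a constant factor.

\begin{lem}\label{lem:norm}
For every design, every integer $m\ge0$ and every $t_1>0$, there is a constant $C_P$, depending also on $m$ and $t_1$, such that
\[
\max_j\max_{|t|\le t_1}|\partial_t^m\phi_j(t,\beta)-\partial_t^m\phi_j(t,\gamma)|\le C_P\,d(\beta,\gamma),\qquad\beta,\gamma\in\Theta .
\]
\end{lem}

\begin{proof}
Write $z=(\beta,\gamma)$ and $f(t,z)=\phi_j(t,\beta)-\phi_j(t,\gamma)$. By compactness it suffices to work near one point $z_0$. The germs of holomorphic functions at $z_0$ form a Noetherian local ring, with maximal ideal $\mathfrak m$. Hence the ideal $I$ generated by the functions
\[
g_i(z)=\int_0^{t_0}t^if(t,z)\,dt,\qquad i\ge0,
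\]
is generated by finitely many of them, say $g_0,\dots,g_N$.

Krull's intersection theorem gives $I=\bigcap_l(I+\mathfrak m^l)$. So $I$ is the common kernel of a family of functionals $\Xi$, each a finite linear combination of derivatives at $z_0$. For such a $\Xi$, the analytic function $t\mapsto\Xi f(t,\cdot)$ is orthogonal on $[0,t_0]$ to all polynomials. It therefore vanishes on $\R$, together with its derivatives. This shows that $\partial_t^mf(t,\cdot)\in I$ for all $t$.

Take a small polydisc $V$ about $z_0$. Let $\mathcal E$ be the space of bounded holomorphic functions on $V$ whose germs lie in $I$. It is a Banach space, since each $\Xi$ is continuous. The functions $\partial_t^mf(t,\cdot)$, $|t|\le t_1$, form a bounded subset of $\mathcal E$. Moreover, $\mathcal E$ is the union over $l\ge1$ of the closed, convex, symmetric sets
\[
\Big\{g\in\mathcal E:\ |g(z)|\le l\sum_{i\le N}|g_i(z)|\ \text{ for all }z\in V\text{ with }\|z-z_0\|\le1/l\Big\}.
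\]
By Baire's theorem one of these sets contains a ball about $0$. Since $|g_i(z)|\le t_0^{i+1/2}d(\beta,\gamma)$ for real $z$, the lemma follows.
\end{proof}

Call a design \emph{identifiable} if $d(\beta,\gamma)>0$ for all distinct $\beta,\gamma\in\Theta$. Define the minimax risk
\[
\mathcal R(n,\eps)=\inf_{\tilde\beta}\sup\E\|\tilde\beta-\beta_0\| .
\]
The supremum is over all parameters, baselines and contaminations in \textbf{(a.1)}--\textbf{(a.3)}. The infimum is over all estimators, which may use the design and $\eps$.

\begin{thm}\label{thm:minimax}
Assume \textbf{\upshape(a.1)}--\textbf{\upshape(a.3)}. If the design is not identifiable, then $\mathcal R(n,\eps)\ge c_P$, and we set $M=\infty$. Otherwise there is a rational number $M\ge1$ such that, for all $n$ and $\eps$,
\[
c_P(n^{-1/2}+\eps)^{1/M}\le\mathcal R(n,\eps)\le\sup\E\|\wh\beta-\beta_0\|\le C_P(n^{-1/2}+\eps)^{1/M}.
\]
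It is the least exponent for which $d(\beta,\gamma)\ge c_P\|\beta-\gamma\|^M$ holds on $\Theta^2$.
\end{thm}

\begin{proof}
Let $\omega(\delta)=\max\{\|\beta-\gamma\|:\beta,\gamma\in\Theta,\ d(\beta,\gamma)\le\delta\}$.

Put $t_1=e^{2R}t_0$, and pair each $\beta\in\Theta$ with the baseline $\Lambda(y)=\ell(t_1y/\tau,\beta)$. This baseline satisfies \textbf{(a.2)} by (\ref{eq:slopes}). In population $j$, the variable $t_1(Y\wedge\tau)/\tau$ has density $-\partial_t\phi_j(t,\beta)$ on $[0,t_1)$ and mass $\phi_j(t_1,\beta)$ at $t_1$. Both are at least $c$. By Lemma \ref{lem:norm}, the laws of one observation under $\beta$ and $\gamma$ are within $C_P\,d(\beta,\gamma)$ in Hellinger distance and in total variation.

If $d(\beta,\gamma)\le c_Pn^{-1/2}$, the laws of the whole uncontaminated sample are therefore within $1/2$ in total variation. If $d(\beta,\gamma)\le c_P\eps$, the contaminations can be chosen to make these laws equal, because two laws within $\eps$ in total variation have intersecting $\eps$-contamination neighborhoods. Le Cam's two-point inequality bounds the risk from below by $\frac12\|\beta-\gamma\|(1-\mathrm{TV})$. Hence
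\[
\mathcal R(n,\eps)\ge\tfrac14\,\omega\big(c_P\max\{n^{-1/2},\eps\}\big).
\]
This settles the nonidentifiable case.

In the identifiable case, $\omega(\delta)\to0$ as $\delta\to0$ by compactness. Also $\omega(\delta)\ge c_P\delta$ for small $\delta$, since $d$ is Lipschitz. As $d^2$ is analytic, $\omega$ is a bounded subanalytic function on $[0,1]$. Such a function, if positive to the right of $0$, is asymptotic at $0$ to a multiple of a rational power \citep{vdD}. Thus $\omega(\delta)\asymp\delta^{1/M}$ on $[0,1]$ for some rational $M\ge1$. This gives the lower bound and the description of $M$. The upper bound follows from $\|\wh\beta-\beta_0\|\le C_P\,d(\wh\beta,\beta_0)^{1/M}$, Jensen's inequality and Lemma \ref{lem:upper}.
\end{proof}

Note that $\wh\beta$ uses neither $M$ nor $\eps$, and that it involves no smoothing.

\subsection{Rate of convergence of the MD estimator}

We now determine $M$. Lemmas \ref{lem:exp} and \ref{lem:local} describe $d$ near the origin, and Lemma \ref{lem:pert} controls it elsewhere.

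A \emph{form} is a homogeneous polynomial in $\beta$. Let $\kappa_{jm}(\beta)$ be the $m$th cumulant of $X'\beta$ under $P_j$, which is a form of degree $m$. Put
\[
\nu_{jm}=\kappa_{jm}-\kappa_{0m},\qquad a_{jm}(\beta)=\partial_t^m\{\log\phi_j(-t,\beta)\}\big|_{t=0}.
\]

\begin{lem}\label{lem:exp}
As $\beta\to0$, we have $a_{j1}=1+\nu_{j1}+O(\|\beta\|^2)$. For $m\ge2$ we have $a_{jm}=\nu_{jm}+\psi_{jm}+O(\|\beta\|^{m+2})$, where $\psi_{jm}$ is the form of degree $m+1$ given by
\begin{align*}
\psi_{jm}={}&\nu_{j1}(m\kappa_{jm}-\kappa_{0m})+\frac m2\,\nu_{j,m+1}-\sum_{l=2}^{m-1}\binom m{l-1}\nu_{jl}\,\kappa_{0,m-l+1}\\
&+\frac m2\sum_{i=1}^{m-2}\binom{m-1}i\big(\kappa_{j,i+1}\kappa_{j,m-i}-\kappa_{0,i+1}\kappa_{0,m-i}\big).
\end{align*}
\end{lem}

\begin{proof}
Write $r=\|\beta\|$, and let $\E_j$ denote expectation under $P_j$. Put $\lambda=e^{X'\beta}/\E_0e^{X'\beta}$ and $G_j(s)=\log\E_je^{s\lambda}=\sum_mc_{jm}s^m/m!$. A common rescaling of the relative risks does not change $\phi_j$, so $\log\phi_j(-t,\beta)=G_j(G_0^{-1}(t))$. Here $c_{01}=1$, and $a_{j1}=c_{j1}=1+\nu_{j1}+O(r^2)$.

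With $Z=X'\beta-\E_jX'\beta$, we have $\lambda=\{1+\nu_{j1}+O(r^2)\}\{1+Z+Z^2/2+O(r^3)\}$, where the first factor is not random. Let $\chi$ be the cumulant generating function of $Z$. The joint cumulant of $Z^2$ and $m-1$ copies of $Z$ is the $(m-1)$th derivative of $\chi''+(\chi')^2$ at $0$. By multilinearity, for $m\ge2$,
\[
c_{jm}=\kappa_{jm}+m\nu_{j1}\kappa_{jm}+\frac m2\Big\{\kappa_{j,m+1}+\sum_{i=1}^{m-2}\binom{m-1}i\kappa_{j,i+1}\kappa_{j,m-i}\Big\}+O(r^{m+2}).
\]
Now compare the coefficients of $s^m/m!$ in $G_j=\sum_la_{jl}G_0^l/l!$. By induction, $a_{jl}=O(r^l)$ for $2\le l<m$. For such an $l$, a term that takes $i$ of its $l$ factors from $G_0(s)-s$ is $O(r^{m+i})$. Hence
\[
c_{jm}=a_{jm}+a_{j1}c_{0m}+\sum_{l=2}^{m-1}\binom m{l-1}a_{jl}\,c_{0,m-l+1}+O(r^{m+2}).
\]
Solving for $a_{jm}$ gives the claim.
\end{proof}

For a pair $\beta,\gamma$, write $r=\max\{\|\beta\|,\|\gamma\|\}$. Call a design \emph{regular} if, for every $r_0>0$, the ratio $d(\beta,\gamma)/\|\beta-\gamma\|$ is bounded away from zero over distinct $\beta,\gamma\in\Theta$ with $r\ge r_0$. Call a finite system of forms $f=(f_i)$ \emph{nondegenerate} if $f$ is injective on $\R^p$ and its derivative is injective at every $\beta\ne0$.

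\begin{lem}\label{lem:local}
Let $g_i$ be finitely many of the functions $a_{jm}$. Suppose that $g_i(\beta)=g_i(0)+f_i(\beta)+O(\|\beta\|^{m_i+1})$, where $f_i$ is a form of degree $m_i\le m_*$. If $(f_i)$ is nondegenerate and the design is regular, then
\begin{equation}\label{eq:local}
d(\beta,\gamma)\ge c_P\,r^{m_*-1}\|\beta-\gamma\|,\qquad\beta,\gamma\in\Theta .
\end{equation}
In particular, $M\le m_*$.
\end{lem}

\begin{proof}
By nondegeneracy and compactness, $\max_i|f_i(\beta)-f_i(\gamma)|\ge c_P\|\beta-\gamma\|$ when $r=1$. The gradient of $g_i-f_i$ is $O(r^{m_i})$ on the ball of radius $r$. Homogeneity therefore gives
\begin{equation}\label{eq:coef}
\max_i r^{1-m_i}|g_i(\beta)-g_i(\gamma)|\ge(c_P-C_Pr)\|\beta-\gamma\|.
\end{equation}
Each $a_{jm}$ is a polynomial in the derivatives $\partial_t^l\phi_j(0,\beta)$, $l\le m$. So $|g_i(\beta)-g_i(\gamma)|\le C_P\,d(\beta,\gamma)$ by Lemma \ref{lem:norm}. This proves (\ref{eq:local}) for small $r$, and regularity covers the other pairs. The last claim follows from $r\ge\|\beta-\gamma\|/2$.
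\end{proof}

We shall need a bound that is uniform over designs. For complex $\beta$ within distance $1$ of $\Theta$, and $x\in\BB$, we have $|e^{x'\beta}|\le C$ and $\mathrm{Re}\,e^{x'\beta}\ge c$. Hence $|\partial_sL_0(0,\beta)|\ge c$. The holomorphic inverse function theorem gives a constant $c_0>0$, depending only on $R$, such that
\begin{equation}\label{eq:hol}
\phi_j\text{ is holomorphic and }|\phi_j|\le C\quad\text{for complex }|t|\le c_0,\ \mathrm{dist}(\beta,\Theta)\le1 .
\end{equation}

The following perturbation makes a design regular without changing its moments of low order. Fix an integer $J\ge1$, and put $N=\lceil6p/k\rceil$ and $D=2N+J$. With $e_1,\dots,e_p$ the coordinate vectors, let
\[
\mathcal V=\{(e_l+e_{l'})/2:l\le l'\},\qquad\mathcal X=\{i\xi/D:\xi\in\mathcal V,\ 0\le i<D\}.
\]
For a polynomial $g(\zeta)=\sum_{i<D}g_i\zeta^i$, let $[g]_\xi$ be the signed measure with mass $g_i$ at $i\xi/D$. Thus $\int e^{x'\beta}d[g]_\xi=g(e^{\xi'\beta/D})$. Let $\eta>0$, and suppose that $P_j\{x\}\ge2^Jp^2\eta$ for all $x\in\mathcal X$ and $j\ge1$. Define $P_0^*=P_0$ and
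\[
P_j^*=P_j+\eta\sum_{\xi\in\mathcal V}\big[(\zeta-1)^J\pi_{j\xi}(\zeta)\big]_\xi,\qquad1\le j\le k .
\]
Here the $\pi_{j\xi}$ are polynomials of degree less than $2N$, whose coefficients are independent and uniform on $[-1,1]$. Each $P_j^*$ is a probability measure on $\BB$, and its moments of order less than $J$ are those of $P_j$. Let $b_{jm}(\beta)=\partial_t^m\phi_j(0,\beta)$, computed for the design $P^*$.

\begin{lem}\label{lem:pert}
Let $r_0,\alpha\in(0,1)$. With probability at least $1-\alpha$,
\[
\max_{1\le j\le k,\ 1\le m\le N}|b_{jm}(\beta)-b_{jm}(\gamma)|\ge\alpha\eta^2\Big(\frac{r_0}{CpD}\Big)^{3D}\|\beta-\gamma\|
\]
for all $\beta,\gamma\in\Theta$ with $r\ge r_0$. Consequently $P^*$ is almost surely regular.
\end{lem}

\begin{proof}
For any two vectors $u,v$, some $\xi\in\mathcal V$ satisfies $|\xi'u|\ge\|u\|_\infty/4$ and $|\xi'v|\ge\|v\|_\infty/4$. To see this, let $l$ and $l'$ index coordinates of largest modulus of $u$ and $v$. Take $e_l$ if $|v_l|\ge\|v\|_\infty/2$, take $e_{l'}$ if $|u_{l'}|\ge\|u\|_\infty/2$, and take $(e_l+e_{l'})/2$ otherwise.

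Fix a pair $\beta\ne\gamma$ with $r\ge r_0$. After possibly exchanging $\beta$ and $\gamma$, we can choose $\xi\in\mathcal V$ with
\[
|\xi'\beta|\ge\max\Big\{|\xi'\gamma|,\frac{r_0}{4\sqrt p}\Big\},\qquad|\xi'(\beta-\gamma)|\ge\frac{\|\beta-\gamma\|}{4\sqrt p}.
\]
Put $z=e^{\xi'\beta/D}$ and $w=e^{\xi'\gamma/D}$. We have
\[
\partial_t^m\exp\{-\ell(t,\beta)\lambda\}\big|_{t=0}=\sum_{i=1}^mq_{mi}(\beta)\lambda^i,\qquad|q_{mm}(\beta)|=\{\partial_t\ell(0,\beta)\}^m\ge e^{-Rm},
\]
where the $q_{mi}$ depend on the design only through $P_0$. So the vector $(b_{jm}(\beta)-b_{jm}(\gamma))_{m\le N}$ is an affine function of $\pi=\pi_{j\xi}$. Its linear part is $\eta T$, where $T$ is the $N\times2N$ matrix defined by
\[
(T\pi)_m=\sum_{i=1}^m\big\{q_{mi}(\beta)(z^i-1)^J\pi(z^i)-q_{mi}(\gamma)(w^i-1)^J\pi(w^i)\big\}.
\]

Apply $T$ to the polynomials
\[
\pi_m(\zeta)=\prod_{i=1}^{m-1}(\zeta-z^i)\prod_{i=1}^m(\zeta-w^i),\qquad1\le m\le N .
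\]
Then $(T\pi_m)_l=0$ for $l<m$, while $(T\pi_m)_m=q_{mm}(\beta)(z^m-1)^J\pi_m(z^m)$. For $0\le i<m$, both $|z^m-z^i|$ and $|z^m-w^i|$ are at least $c|\xi'\beta|/D$. Also $|z^m-w^m|\ge c|\xi'(\beta-\gamma)|/D$. Therefore
\[
|(T\pi_m)_m|\ge\{r_0/(CpD)\}^D\|\beta-\gamma\|.
\]
The coefficient vector of each $\pi_m$ has $\ell^1$ norm at most $C^D$. The moduli of the maximal minors of the matrix with these $N$ columns thus sum to at most $C^{DN}$. By the Cauchy--Binet formula, some $N\times N$ minor of $T$ has modulus at least $(\sigma\|\beta-\gamma\|)^N$, where $\sigma=\{r_0/(CpD)\}^D$ with a larger $C$.

For each $j$, condition on all the random coefficients except the $N$ that correspond to this minor. A change of variables and independence over $j$ give
\begin{equation}\label{eq:small}
\mathbb P\Big\{\max_{j,m}|b_{jm}(\beta)-b_{jm}(\gamma)|\le2\delta\|\beta-\gamma\|\Big\}\le\Big(\frac{2\delta}{\eta\sigma}\Big)^{kN}.
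\end{equation}

It remains to pass to all pairs. With $v=(\beta-\gamma)/\|\beta-\gamma\|$,
\[
\frac{b_{jm}(\beta)-b_{jm}(\gamma)}{\|\beta-\gamma\|}=\int_0^1v'\nabla b_{jm}(\gamma+s(\beta-\gamma))\,ds .
\]
By (\ref{eq:hol}) and Cauchy's estimates, the right side is Lipschitz in $(\beta,\gamma,v)\in\Theta^2\times\BB$, with constant $B=(CD)^D$. The set of triples that come from pairs with $r\ge r_0$ contains a $(\delta/B)$-net of at most $(CB/\delta)^{3p}$ points. Suppose that $2\delta\le\eta\sigma$, apply (\ref{eq:small}) at these points, and use $kN\ge6p$. The probability that, for some pair, all these quotients have modulus at most $\delta$ is at most $\{CB\delta/(\eta\sigma)^2\}^{3p}$. Taking $\delta=\alpha(\eta\sigma)^2/(CB)$ proves the first claim. The second follows from Lemma \ref{lem:norm}, on letting $\alpha\to0$ and then $r_0\to0$.
\end{proof}

\begin{thm}\label{thm:exp}
Let $2\le K\le p$, and assume \textbf{\upshape(a.1)}--\textbf{\upshape(a.3)}.
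\begin{itemize}
\item[(i)] Every design has $M\ge2\lfloor(p+1)/K\rfloor+1$, and some design attains equality.
\item[(ii)] There is a set of designs, open in the weak topology and dense in total variation, on which
\[
2\Big\lceil\frac p{K-1}\Big\rceil-1\le M\le m_*:=\Big\lceil\frac{2p}{K-1}\Big\rceil .
\]
For these designs, $\E\|\wh\beta-\beta_0\|\le C_P\|\beta_0\|^{1-m_*}(n^{-1/2}+\eps)$ at every $\beta_0\ne0$.
\end{itemize}
\end{thm}

\begin{proof}
We use two facts. The first is the Borsuk--Ulam theorem: any $p-1$ or fewer odd continuous functions on the unit sphere of $\R^p$ have a common zero. The second concerns a law that dominates a positive multiple of the uniform law on $\BB$. Its moments up to a given order can be changed by any sufficiently small amounts, by adding a polynomial density with integral zero. The allowed amounts depend only on the multiple, the order and $p$. The same then holds for its cumulant forms.

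\medskip\noindent\emph{The lower bound in (i).}
Put $\rho=\lfloor(p+1)/K\rfloor\ge1$. A common translation of the $P_j$ does not change the $\phi_j$, so we may compute as if $P_0$ had mean zero. Let $\mu_{jm}=\E_j(X'\beta)^m$ and $h_m(s)=(s\partial_s)^me^{-s}/m!$. Then $L_j=\sum_m\mu_{jm}h_m$, and hence
\[
\phi_j(t,\beta)-e^{-t}=\sum_{m\ge1}(\mu_{jm}-\mu_{0m})\,h_m(\ell(t,\beta)).
\]
Give $\kappa_{0l}$ and $\nu_{jl}$ the weight $l$, and solve $L_0(\ell,\beta)=e^{-t}$ degree by degree. The part of $\ell$ of degree $m$ in $\beta$ is then a polynomial of weight $m$ in the $\kappa_{0l}$, $l\ge2$, with coefficients depending on $t$. Consequently the part of $\phi_j-e^{-t}$ of degree $m$ is a polynomial of weight $m$ in these forms and the $\nu_{jl}$. Each of its monomials contains a factor $\nu_{jl}$.

Consider such a monomial of odd weight at most $2\rho-1$. It may contain a factor $\nu_{jl}$ with $l$ odd and $l\le2\rho-1$. If it does not, its $\nu$-factors have weight at least $2$, so it contains a factor $\kappa_{0l}$ with $l$ odd and $3\le l\le2\rho-3$. Counting over all $j$, the number of odd forms just listed is $K-1$ if $\rho=1$, and $K\rho-2$ if $\rho\ge2$. In both cases it is at most $p-1$. These forms therefore vanish at some unit vector $v$. The parts of even degree agree at $sv$ and $-sv$, so $d(sv,-sv)=O(s^{2\rho+1})$. Thus $M\ge2\rho+1$.

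\medskip\noindent\emph{Equality in (i).}
We prescribe the cumulant forms up to order $2\rho+1$. For the uniform law on $\BB$, the odd forms vanish and the even ones are multiples of $\|\beta\|^m$. Give every population these even forms, except that $\theta\|\beta\|^2$ is added to $\kappa_{12}$, where $\theta>0$ is small. For odd $m$, set
\begin{align*}
\nu_{jm}&=\theta\|\beta\|^{m-1}v_{jm}'\beta,&&1\le j\le k,\quad1\le m\le2\rho+1,\\
\kappa_{0m}&=\theta\|\beta\|^{m-1}u_m'\beta,&&3\le m\le2\rho-1,
\end{align*}
and $\kappa_{01}=\kappa_{0,2\rho+1}=0$. There are $k(\rho+1)+\rho-1=K(\rho+1)-2\ge p$ vectors $v_{jm},u_m$. Choose them to span $\R^p$.

Take $J=2\rho+2$, and mix the uniform law on $\BB$ with a small multiple of the uniform law on $\mathcal X$. For small $\theta$, the second fact above gives a design with the prescribed forms and with positive mass at every point of $\mathcal X$. Lemma \ref{lem:pert} then gives a regular design with the same forms.

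By Lemma \ref{lem:exp}, $a_{12}$ has leading form $\theta\|\beta\|^2$, and $a_{jm}-a_{jm}(0)$ has leading form $\nu_{jm}$ for odd $m$. For even $m$ with $4\le m\le2\rho$ we have $\nu_{1m}=0$, so the leading form of $a_{1m}$ is $\psi_{1m}$. Substitute $\kappa_{1l}=\kappa_{0l}+\nu_{1l}$ in $\psi_{1m}$. The terms that contain no $\nu_{1l}$ with $l$ odd sum to
\[
\{m(m-1)-m\}\,\nu_{12}\,\kappa_{0,m-1}.
\]
Hence $\psi_{1m}=\|\beta\|^mw_m'\beta$, where $w_m$ differs from $m(m-2)\theta^2u_{m-1}$ by a combination of the $v_{1l}$. So the $v_{jm}$ and $w_m$ span $\R^p$. These leading forms determine first $\|\beta\|$ and then $\beta$, and they do so smoothly away from the origin. They are thus nondegenerate, and their degrees are at most $2\rho+1$. Lemma \ref{lem:local} gives $M\le2\rho+1$.

\medskip\noindent\emph{Part (ii).}
Put $q=\lceil p/k\rceil\ge2$, and consider the following conditions.
\begin{itemize}
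\item[\textbf{(T.1)}] The system $(\nu_{jm})_{1\le j\le k,\,m\le m_*}$ is nondegenerate.
\item[\textbf{(T.2)}] The map $(\beta,\gamma)\mapsto(\nu_{jm}(\beta)-\nu_{jm}(\gamma))_{1\le j\le k,\,m\le2q-2}$ has a zero with $\beta\ne\gamma$ at which its derivative is surjective.
\item[\textbf{(T.3)}] The design is regular.
\end{itemize}

Under \textbf{(T.1)} and \textbf{(T.3)}, Lemmas \ref{lem:exp} and \ref{lem:local} give (\ref{eq:local}). Together with Lemma \ref{lem:upper}, this proves $M\le m_*$ and the bound at $\beta_0\ne0$.

The functions $s^{-m}\{a_{jm}(s\beta)-a_{jm}(s\gamma)\}$ extend analytically to $s=0$, where they equal $\nu_{jm}(\beta)-\nu_{jm}(\gamma)$. Under \textbf{(T.2)}, the implicit function theorem gives $\beta_s$ and $\gamma_s$, with distinct limits as $s\to0$, such that $a_{jm}(s\beta_s)=a_{jm}(s\gamma_s)$ for all $j$ and all $m\le2q-2$. Moreover, uniformly in $|t|\le t_0$,
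\[
\log\phi_j(-t,\beta)-\sum_{m\le2q-2}a_{jm}(\beta)\frac{t^m}{m!}=O(\|\beta\|^{2q-1}).
\]
Indeed, each $\beta$-derivative of the left side at $\beta=0$ of order at most $2q-2$ is analytic in $t$, and its Taylor series at $t=0$ vanishes by Lemma \ref{lem:exp}. Hence $d(s\beta_s,s\gamma_s)=O(s^{2q-1})$, and $M\ge2q-1$.

Next we show that the conditions are dense. The forms can fail \textbf{(T.1)} in three ways.
\begin{itemize}
\item They agree at a pair with $\gamma\ne\pm\beta$. Up to scale, these pairs form a manifold of dimension $2p-1$. Each pair imposes $km_*\ge2p$ independent linear conditions on the forms.
\item They agree at $\beta$ and $-\beta$. These pairs have dimension $p-1$ up to scale, and each imposes $k\lceil m_*/2\rceil\ge p$ conditions.
\item Their derivatives at a unit vector all vanish in some unit direction. These pairs have dimension $2p-2$, and each imposes $km_*$ conditions.
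\end{itemize}
In each case the failing systems are the projection of a manifold whose dimension is smaller than that of the space of systems. They therefore form a null set.

For \textbf{(T.2)}, the $k(q-1)\le p-1$ forms of odd degree have a common unit zero $v$. So $(v,-v)$ is a zero of the map. The derivative there has components $\nabla\nu_{jm}(v)'(\dot\beta+(-1)^m\dot\gamma)$. It is surjective if the gradients $\nabla\nu_{jm}(v)$ are independent within each parity of $m$. Choose vectors $w_{jm}\perp v$ that are orthonormal within each parity, and add $\theta(v'\beta)^{m-1}w_{jm}'\beta$ to $\nu_{jm}$. This keeps the zero, and it makes the gradients independent for all but finitely many $\theta$.

Both conditions are open in the forms: \textbf{(T.1)} by the first inequality in the proof of Lemma \ref{lem:local}, and \textbf{(T.2)} by the implicit function theorem. Now take any design and mix each $P_j$ with small multiples of the uniform laws on $\BB$ and on $\mathcal X$, where $J=m_*+1$. Adjust the forms slightly so that \textbf{(T.1)} and \textbf{(T.2)} hold, and apply Lemma \ref{lem:pert} with a small $\eta$. This proves density.

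Finally, weak convergence of designs implies locally uniform convergence of the $\phi_j$ and of all their derivatives. Near a design that satisfies the three conditions, (\ref{eq:coef}) therefore holds with fixed constants. It yields (\ref{eq:local}) for $r\le r_0$, with a fixed $r_0$. The bound $d(\beta,\gamma)\ge c_P\|\beta-\gamma\|$ for $r\ge r_0$ survives a small $C^1$ change of the $\phi_j$. So the nearby designs are regular, and the set is open.
\end{proof}

\begin{rem}
The two bounds in (ii) differ by at most one. They coincide when the fractional part of $p/(K-1)$ lies in $(0,1/2]$. For two curves and even $p$, the best rate without contamination is $n^{-1/(2p+2)}$, while the typical rate is between $n^{-1/(4p-2)}$ and $n^{-1/(4p)}$. The gain comes from the terms $\nu_{12}\kappa_{0,m-1}$, through which population $0$ informs about $\beta$ as well as about the baseline.
\end{rem}

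\begin{rem}\label{rem:known}
A known baseline with $k$ curves corresponds to taking $P_0$ to be the point mass at $0$. Then $\ell(t,\beta)=t$, and the lower bound in Theorem \ref{thm:minimax} uses a single baseline. All the $\kappa_{0m}$ vanish, so the two counts in the proof of (i) become $k\rho\le p-1$ and $k(\rho+1)\ge p$. The same proof, without the vectors $u_m$ and $w_m$, shows that the least exponent is $2\lfloor(p-1)/k\rfloor+1$. (For $\rho=0$ the linear forms suffice.) With $K$ curves and $p+2$ predictors, this is the value in (i).
\end{rem}

\section{The number of curves for many predictors}

So far the design has been fixed. The constants in the next theorem do not depend on $p$, $K$, $n$ or the design.

\begin{thm}\label{thm:high}
Let $2\le K\le p$, and assume \textbf{\upshape(a.1)}--\textbf{\upshape(a.3)} with $\eps=0$. There are constants $c_*,C_*>0$, depending only on $R,t_0,A$, with the following properties.
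\begin{itemize}
\item[(i)] Suppose that $n\ge p^{C_*p/K}$. Then any design can be changed by at most $2/p$ in total variation, in each population, so that $\sup\E\|\wh\beta-\beta_0\|\le1/(2p)$.
\item[(ii)] Suppose that $p\le n\le p^{c_*p/K}$. Then $\mathcal R(n,0)\ge1/2$ for every design.
\end{itemize}
Consequently, for $n\ge p^{C_*}$, the least $K$ for which some design has $\mathcal R(n,0)\le1/4$ is of order $1+p\log p/\log n$.
\end{thm}

\begin{proof}
(i) Take $J=1$, so that $D\le27p/K$. For $j\ge1$, mix $P_j$ with the uniform law on $\mathcal X$, giving the latter the weight $1/p$. Apply Lemma \ref{lem:pert} with $\eta=1/(2p^3|\mathcal X|)$, $r_0=1/(8p)$ and $\alpha=1/2$. Each of these two steps changes $P_j$ by at most $1/p$. Since $|\mathcal X|\le p^2D$, we obtain a design for which
\begin{equation}\label{eq:sep}
\max_{j\le k,\,m\le N}|b_{jm}(\beta)-b_{jm}(\gamma)|\ge p^{-Cp/K}\quad\text{whenever }\|\beta-\gamma\|\ge\frac1{4p}.
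\end{equation}

The constant in Lemma \ref{lem:norm} is not explicit, so we replace that lemma by a weaker uniform bound. Let $f=\phi_j(\cdot,\beta)-\phi_j(\cdot,\gamma)$. By (\ref{eq:hol}), $f$ is bounded by $C$ on $|t|\le c_0$, and it is $C$-Lipschitz on the segment $[0,t_0\wedge(c_0/2)]$. Hence $|f|\le C\,d(\beta,\gamma)^{2/3}$ on this segment. The two-constants theorem, applied to the disc slit along the segment, gives $|f|\le C\,d(\beta,\gamma)^c$ on $|t|\le c_0/2$. By Cauchy's estimates, the left side of (\ref{eq:sep}) is at most $(CN)^Nd(\beta,\gamma)^c$.

Thus $d(\beta,\gamma)\ge p^{-Cp/K}$ whenever $\|\beta-\gamma\|\ge1/(4p)$. Lemma \ref{lem:upper} and Markov's inequality give
\[
\E\|\wh\beta-\beta_0\|\le\frac1{4p}+p^{Cp/K}n^{-1/2},
\]
which is at most $1/(2p)$ if $C_*$ is large.

(ii) We use a standard consequence of the concentration of measure \citep[Chapter 2]{MS}. There is an absolute constant $c_1>0$ such that, for any closed set carrying at least half of the uniform measure on the unit sphere of $\R^p$, some subspace of dimension $\lfloor c_1p\rfloor$ has all its unit vectors within distance $1/4$ of the set.

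Put $m=\lfloor c_1p/K\rfloor$. The hypothesis implies $p/K\ge1/c_*$. By taking $c_*$ small, we may assume that $m$ exceeds any given constant and that $n\le p^{m/4}$. Consider the compact, convex, symmetric set
\[
\mathcal C=\Big\{\beta\in\BB:\ \sum_{j=0}^k\E_j|X'\beta|^m\le2K(m/p)^{m/2}\Big\}.
\]
For $x\in\BB$ and $v$ uniform on the sphere, $\E|x'v|^m\le(m/p)^{m/2}$. By Markov's inequality, $\mathcal C$ contains at least half of the sphere. Let $W$ be the resulting subspace. The nearest point map $\Pi$ onto $\mathcal C$ is odd and continuous, and $\|\Pi v\|\ge3/4$ for every unit vector $v\in W$.

Since $K(m-1)<\dim W$, the odd functions
\[
v\mapsto\E_je^{lX'\Pi v}-\E_je^{-lX'\Pi v},\qquad0\le j\le k,\quad1\le l<m,
\]
have a common zero $v$ on the unit sphere of $W$. Put $\beta=\Pi v$. In every population, $e^{X'\beta}$ and $e^{-X'\beta}$ have the same first $m-1$ moments.

Use the baseline $\Lambda(y)=Ay/\tau$ with both $\beta$ and $-\beta$, and write $\lambda$ for the relative risk. In population $j$, the variable $\Lambda(Y\wedge\tau)$ has density $\E_j\lambda e^{-s\lambda}$ on $[0,A)$ and mass $\E_je^{-A\lambda}$ at $A$. Expand both integrands about $\lambda=1$. The terms of degree less than $m$ have the same expectations under $\beta$ and $-\beta$, and the remainders are at most $C^m|X'\beta|^m/m!$. The total variation distance between the two laws of the whole sample is therefore at most
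\[
\frac{nC^m}{m!}\sum_j\E_j|X'\beta|^m\le2nK\Big(\frac{Ce}{\sqrt{mp}}\Big)^m\le2p^{1-m/4}\le\frac13 .
\]
As $\|\beta-(-\beta)\|\ge3/2$, the two-point inequality gives $\mathcal R(n,0)\ge1/2$.

For the last assertion, apply (i) with $K=\max\{2,\lceil C_*p\log p/\log n\rceil\}$, which is at most $p$. Part (ii) excludes all $2\le K\le\min\{p,\,c_*p\log p/\log n\}$, and a single curve carries no information.
\end{proof}

\section{Conclusion}

With the baseline eliminated, a distance function of Kim's type estimates the Cox parameter from fewer curves than coefficients. Under \textbf{(a.1)}--\textbf{(a.3)} it does so at the minimax rate for every identifiable design, with or without contamination. Two curves typically identify any number of coefficients. Uniformly accurate estimation is far more demanding: even under the best design, two curves support only of order $\log n/\log\log n$ coefficients.

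The results concern a global minimizer of (\ref{eq:dist}), and we have not studied its computation. When the two bounds in Theorem \ref{thm:exp}(ii) differ, we have located the typical exponent only within an interval of length one. The sharp constants in Theorem \ref{thm:high} also remain open.

\end{document}
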